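# THE ORDER OF REGULARIZATION NEEDED FOR SADDLE FORMS OF LIPSCHITZ VECTOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine, up to constants, how strongly a vector equilibrium problem with an $L$-Lipschitz operator must be regularized before it becomes a symmetric convex-concave saddle point problem. In Euclidean space $\mathbb R^n$, a regularization weight $1/r\ge 18Ln^{1/4}$ suffices for every closed, solid and normal ordering cone. The order $n^{1/4}$ is optimal, already for cone-monotone operators and the Lorentz or semidefinite cone of size $n$. With $m$ criteria, the weight $L\sqrt m$ suffices in every Hilbert space. In contrast, for an infinite-dimensional Lorentz cone, every infinite-dimensional uniformly smooth Banach space contains a compact convex set carrying a Lipschitz cone-monotone operator for which no weight suffices.

KEYWORDS: Vector equilibrium problem; Skew-symmetric bimapping; Saddle function; Regularization; Lorentz cone.

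AMS Subject Classification: 47H05, 49J35, 46B20, 90C33.

## 1. INTRODUCTION

Let $E$ be a smooth real Banach space with normalized duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. Let $Y$ be a Banach space ordered by a closed, convex and normal cone $P$ with nonempty interior. Normality is automatic for closed pointed cones in finite dimensions. We write $a\le b$ for $b-a\in P$, fix $e\in\operatorname{int}P$, and give $Y$ the equivalent norm
$$\|y\|_e=\inf\{t\ge0:-te\le y\le te\}.$$
For $A:C\to B(E,Y)$, the value of $Ax$ at $h$ is written $\langle h,Ax\rangle$. The operator $A$ is *$P$-monotone* if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in C$. It is *$L$-Lipschitz* if
$$\|\langle h,Ax-Ay\rangle\|_e\le L\|h\|\,\|x-y\|,\qquad\forall x,y\in C,\ h\in E.$$

In 2016, Farid and Kazmi [5] considered the problem of finding $x\in C$ with
$$F(x,y)+\langle y-x,Ax\rangle+\psi(y,x)-\psi(x,x)\in P,\quad\forall y\in C. \tag{1.1}$$
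Here $A$ is $P$-monotone and $\psi$ is $P$-skew symmetric, a vector version of a notion of Antipin [1]. Their iteration solves regularized copies of (1.1). Suppose that $F=0$ and $\psi(y,x)=g(y)$, with $g$ $P$-convex. Their resolvent $T_r(z)$ then consists of the points $x\in C$ such that $G_z(x,y)+g(y)-g(x)\ge0$ for all $y\in C$, where
$$G_z(x,y)=\langle y-x,Ax\rangle+\frac er\langle y-x,Jx-Jz\rangle,\qquad r>0,\ z\in E. \tag{1.2}$$

We ask for which $r$ the operator term of the regularized problem can be absorbed into a skew-symmetric term of convex-concave type.

**Definition 1.1.** A *saddle form* of $G:C\times C\to Y$ is a mapping $H:C\times C\to Y$ such that, for all $x,y\in C$,
$$H(x,y)=-H(y,x),\qquad H(x,\cdot)\text{ is }P\text{-convex},\qquad H(x,y)\ge G(x,y).$$

If $H$ is a saddle form of $G_z$, then $\psi(y,x)=H(x,y)$ is $P$-skew symmetric. By Lemma 2.1 below, the last requirement says exactly that $H$ and $G_z$ have the same solutions after the addition of any $P$-convex term $g$. Thus $T_r(z)$ becomes the set of strong optimal strategies of a symmetric zero-sum vector game. We do not impose the proper quasiconvexity assumed in [5], and we make no claim that $T_r(z)$ is nonempty.

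If $Y=\mathbb R$, no regularization is needed. In 1985, Krauss [11] represented maximal monotone operators by skew-symmetric saddle functions. For later developments, see Ghoussoub and Moameni [8] and Galichon and Ghoussoub [7]. The scalar construction takes a concave envelope and antisymmetrizes it. It applies componentwise when $P=\mathbb R^m_+$, but a general cone does not provide the required suprema. We know of no published estimate of the regularization that makes up for this.

We prove that the worst-case weight $1/r$ in Euclidean $\mathbb R^n$ has order $Ln^{1/4}$ (Theorems 3.1 and 3.4). We then show that finitely many criteria give a bound independent of $n$ (Theorem 3.2). Finally, no weight need suffice when both spaces are infinite-dimensional (Theorem 3.5).

Several ingredients are borrowed. Smoothing at a scale proportional to the distance from a set is Whitney's device, and the same trade-off for Gaussian smoothing produces a fourth root in the work of Duchi, Bartlett and Wainwright [3]. Theorem 3.2 combines the extension theorem of Wells [15] with the Kadec–Snobar projection argument [10]. Coordinatewise nonlinear mappings have been used as obstructions to smooth approximation in Hilbert space, as in [12, 14]. Here the obstruction is an alternating summation, Lemma 3.3, which uses only the one-sided inequalities supplied by the cone.

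## 2. PRELIMINARIES AND NOTATIONS

Hilbert norms and inner products are written $|\cdot|$ and $(\cdot,\cdot)$. A *state* is a functional $\ell\in Y^*$ with $\ell\ge0$ on $P$ and $\ell(e)=1$. We have $y\in P$ if and only if $\ell(y)\ge0$ for every state $\ell$, and $\|y\|_e=\sup_\ell|\ell(y)|$. A mapping is *$P$-convex* if its composition with every state is convex.

Whether $G_z$ has a saddle form does not depend on $z$, since $\langle y-x,Jz\rangle e$ is antisymmetric and affine in $y$. Existence is also preserved when $r$ decreases: add a positive multiple of $(\|y\|^2-\|x\|^2)e$.

**Lemma 2.1.** *Let $A$ be continuous, and let $H$ be antisymmetric and $P$-convex in its second variable. Then $H$ is a saddle form of $G_z$ if and only if, for every $P$-convex $g:C\to Y$, the problems*
$$G_z(x,y)+g(y)-g(x)\ge0\quad\forall y\in C,\qquad\qquad H(x,y)+g(y)-g(x)\ge0\quad\forall y\in C$$
*have the same solutions.*

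*Proof.* Write $G_z(x,y)=\langle y-x,Bx\rangle$. If $H$ is a saddle form, then
$$\langle y-x,Bx\rangle\le H(x,y)\le\langle y-x,By\rangle .$$
So every solution of the first problem solves the second. If $x$ solves the second and $y_t=x+t(y-x)$, then
$$0\le H(x,y_t)+g(y_t)-g(x)\le t\big[\langle y-x,By_t\rangle+g(y)-g(x)\big].$$
Divide by $t$ and let $t\downarrow0$. Since $J$ is norm-to-weak* continuous, $x$ solves the first problem.

For the converse, fix $x$ and take $g=-\langle\cdot,Bx\rangle$. Then $x$ solves the first problem, hence the second, and this says that $H(x,\cdot)\ge G_z(x,\cdot)$. □

**Lemma 2.2.** *Let $E$ be a Hilbert space and let $K:E\times E\to Y$ be antisymmetric. Suppose that, for every $x\in C$, the mapping $K(x,\cdot)$ has derivative $Ax$ at $x$ and $K(x,\cdot)+\frac\kappa2|\cdot|^2e$ is $P$-convex. If $1/r\ge\kappa$, then*
$$H(x,y)=K(x,y)+\frac1r\Big(\frac{|y|^2-|x|^2}{2}-(y-x,z)\Big)e$$
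*is a saddle form of $G_z$.*

*Proof.* The mapping $H$ is antisymmetric. Also, $H(x,\cdot)$ is $P$-convex, so it lies above its tangent at $x$, which is $G_z(x,\cdot)$. □

**Lemma 2.3.** [15, 2] *Let $X$ be a Hilbert space, $T\subset X$, $f:T\to\mathbb R$, $\Gamma:T\to X$ and $L>0$. Suppose that for all $a,b\in T$,*
$$f(b)\le f(a)+\tfrac12(\Gamma a+\Gamma b,b-a)+\tfrac L4|a-b|^2-\tfrac1{4L}|\Gamma a-\Gamma b|^2 .$$
*Then $f$ extends to a differentiable function on $X$ whose gradient is $L$-Lipschitz and equals $\Gamma$ on $T$.*

**Lemma 2.4.** [9] *An $m$-dimensional normed space has an inner product whose norm dominates the given norm, and finitely many vectors $u_i$ and numbers $c_i>0$, with the following properties. Each $(u_i,\cdot)$ has dual norm one, $\sum c_i=m$, and $y=\sum c_i(u_i,y)u_i$ for all $y$.*

**Lemma 2.5.** *Let $E$ be infinite-dimensional and uniformly smooth. There is $c>0$ such that, for all $d\in\mathbb N$ and $\varepsilon>0$, there are linear mappings $S:\mathbb R^d\to E$ and $Q:E\to\mathbb R^d$ with*
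$$QS=I,\qquad\|Q\|\le c,\qquad|x|\le\|Sx\|\le(1+\varepsilon)|x|.$$

*Proof.* The space $E$ has nontrivial type. By Figiel and Tomczak-Jaegermann [6] and Pisier [13], there is $c$ such that the identity of every $\ell_2^{N}$ factors as $Q'S'$ through $E$, with $\|Q'\|\|S'\|\le c$. Inserting an orthogonal projection between $S'$ and $Q'$ shows that every subspace of $S'(\ell_2^N)$ is the range of a projection on $E$ of norm at most $c$. For large $N$, Dvoretzky's theorem [4] gives such a subspace of the form $S(\mathbb R^d)$, with $S$ as required. Let $Q$ be the projection followed by $S^{-1}$. □

**Definition 2.6.** A *Euclidean block of size $k$* in $Y$ consists of a linear mapping $\iota:\mathbb R^k\to Y$ and states $\ell_j^{+},\ell_j^{-}$, $1\le j\le k$, such that $\pi=\big(\frac12(\ell_j^+-\ell_j^-)\big)_{j\le k}$ satisfies
$$\pi\iota=I,\qquad\|\iota w\|_e\le|w|,\qquad|\pi y|\le\|y\|_e .$$

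**Example 2.7.** Each of the following cones, which we call *of size $m$*, has a Euclidean block of every size $k\le m-1$.

(i) The *Lorentz cone* over a Hilbert space $Z$ is $P=\{(\tau,w):\tau\ge|w|\}\subset\mathbb R\times Z$. Here $e=(1,0)$, $\|(\tau,w)\|_e=|\tau|+|w|$ and $m=1+\dim Z$. Using $k$ orthonormal coordinates in $Z$, take $\iota w=(0,w)$ and $\ell_j^\pm(\tau,w)=\tau\pm w_j$.

(ii) For the *semidefinite cone* of symmetric $m\times m$ matrices, let $e=I$ and index rows from $0$. Let $\iota w$ have entries $w_j$ at $(0,j)$ and $(j,0)$, and zeros elsewhere. Take $\ell_j^\pm(X)=\frac12(X_{00}+X_{jj})\pm X_{0j}$.

## 3. MAIN RESULTS

We begin with two sufficient conditions. Neither uses monotonicity of $A$.

**Theorem 3.1.** *Let $E$ be Euclidean $\mathbb R^n$ and let $A:C\to B(E,Y)$ be $L$-Lipschitz. If $1/r\ge18Ln^{1/4}$, then $G_z$ has a continuous saddle form for every $z$.*

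*Proof.* Composing with the metric projection onto $C$, we may assume that $A$ is $L$-Lipschitz on $\mathbb R^n$. Put $\nu=n^{1/4}$, and let $\gamma$ be a standard Gaussian vector in $\mathbb R^n$. Define
$$V(p,\rho)=\mathbb E\,A(p+\rho\gamma),\qquad U(p,s)=\int_1^2V(p,s\tau/\nu)\,d\tau,$$
$$K(x,y)=\Big\langle y-x,\ U\Big(\frac{x+y}2,|y-x|\Big)\Big\rangle .$$
The mapping $K$ is continuous and antisymmetric. Since $\|U(p,s)-Ap\|\le\frac32L\nu s$, we have
$$\|K(x,y)-\langle y-x,Ax\rangle\|_e\le2L\nu|y-x|^2 .$$
Thus $K(x,\cdot)$ has derivative $Ax$ at $x$.

The mapping $V$ is smooth for $\rho>0$. Let $\partial_v$ denote differentiation in $p$ along a unit vector $v$. Then
$$\|\partial_vV\|\le L,\qquad\|V_\rho\|\le L\sqrt n,\qquad\|\partial_v^2V\|\le L/\rho .$$
The first two bounds follow from the Lipschitz condition. The third follows from that condition and the identity $\partial_vV=\rho^{-1}\mathbb E[(v,\gamma)A(p+\rho\gamma)]$. Consequently,
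$$\|\partial_vU\|\le L,\qquad\|U_s\|\le\tfrac32L\nu,\qquad s\|\partial_v^2U\|\le L\nu. \tag{3.1}$$
The average over $\tau$ allows the remaining derivatives to be estimated without further loss of dimension. Differentiating $sU=\int_s^{2s}V(p,t/\nu)\,dt$ gives
$$U+sU_s=2V(p,2s/\nu)-V(p,s/\nu).$$
Differentiating once more, in $p$ and in $s$ respectively, yields
$$s\|\partial_vU_s\|\le4L,\qquad s\|U_{ss}\|\le8L\nu. \tag{3.2}$$

Now fix $x$, and let $y$ move with unit velocity $v$ along a line. Put $h=y-x$, $s=|h|$ and $W=U(\frac{x+y}2,s)$. Where $h\ne0$, we have $|s'|\le1$ and $0\le s''\le1/s$, and
$$W'=\tfrac12\partial_vU+s'U_s,\qquad W''=\tfrac14\partial_v^2U+s'\partial_vU_s+(s')^2U_{ss}+s''U_s .$$
By (3.1) and (3.2), the second derivative of $K=\langle h,W\rangle$ along the line satisfies
$$\|K''\|_e\le2\|W'\|+s\|W''\|\le(L+3L\nu)+\big(4L+\tfrac{39}4L\nu\big)\le18L\nu .$$
Hence $K(x,\cdot)+9L\nu|\cdot|^2e$ is $P$-convex on every segment avoiding $x$. It is differentiable at $x$, so it is also $P$-convex on lines through $x$. Lemma 2.2 completes the proof. □

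**Theorem 3.2.** *Let $E$ be any Hilbert space, let $\dim Y=m<\infty$, and let $A:C\to B(E,Y)$ be $L$-Lipschitz, $L>0$. If $1/r\ge L\sqrt m$, then $G_z$ has a continuous saddle form for every $z$.*

*Proof.* Apply Lemma 2.4 to $(Y,\|\cdot\|_e)$, and define $L$-Lipschitz mappings $a_i:C\to E$ by $(h,a_i(x))=(u_i,\langle h,Ax\rangle)$. On the diagonal of $C\times C$, the data
$$f=0,\qquad\Gamma(x,x)=(-a_i(x),a_i(x))$$
satisfy Lemma 2.3. Indeed, $\Gamma$ is $L$-Lipschitz and its values are orthogonal to the diagonal.

Let $f_i$ be the extension to $E\times E$, and put $k_i(x,y)=\frac12(f_i(x,y)-f_i(y,x))$. Then $k_i$ is antisymmetric and has $L$-Lipschitz gradient. Moreover, $k_i(x,\cdot)$ has gradient $a_i(x)$ at $x$ for $x\in C$. Therefore $K=\sum c_ik_iu_i$ is antisymmetric, and $K(x,\cdot)$ has derivative $Ax$ at $x$.

For real numbers $t_i$ and $w\in Y$, the Cauchy–Schwarz inequality gives
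$$\sum c_it_i(u_i,w)\le\max|t_i|\,\sqrt m\,|w| .$$
Hence $\|\sum c_it_iu_i\|_e\le\sqrt m\max|t_i|$, and so
$$\|K(x,y+v)+K(x,y-v)-2K(x,y)\|_e\le L\sqrt m\,|v|^2 .$$
By continuity, $K(x,\cdot)+\frac12L\sqrt m|\cdot|^2e$ is $P$-convex, and Lemma 2.2 applies. □

We turn to lower bounds. Let $Y$ have a Euclidean block of size $k$. Let $\theta:\mathbb R\to[-\frac12,\frac12]$ be the piecewise linear interpolant of $\theta(i)=(-1)^i/2$, $i\in\mathbb Z$. On $\mathbb R^{k+1}=\mathbb R\times\mathbb R^k$ define
$$\big\langle(t',u'),A_0(t,u)\big\rangle=t'\,\iota f(u),\qquad f(u)=(\theta(u_1),\dots,\theta(u_k)). \tag{3.3}$$
The operator $A_0$ is $1$-Lipschitz. Since $|t-t'|\,|u-u'|\le\frac12|(t,u)-(t',u')|^2$, it also satisfies
$$\langle x-y,A_0x-A_0y\rangle\ge-\tfrac12|x-y|^2e. \tag{3.4}$$
For a differentiable function $R$, write $D_R(y,x)=R(y)-R(x)-(y-x,\nabla R(x))$.

**Lemma 3.3.** *Let $k\ge1$ and $0<\kappa<\frac12k^{1/4}$. There is a compact box $D\subset\mathbb R^{k+1}$, depending only on $k$ and $\kappa$, with the following property. If $R:\mathbb R^{k+1}\to\mathbb R$ is differentiable and*
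$$D_R(y,x)\le\tfrac\kappa2|y-x|^2\qquad\text{whenever }x,y\in D,\ |y-x|\ge1, \tag{3.5}$$
*then $\langle y-x,A_0x\rangle+(y-x,\nabla R(x))e$ has no saddle form on $D$.*

*Proof.* Put $T=k^{1/4}$ and $\beta=\frac12T\sqrt k+\frac\kappa2(T^2+1)$. Choose an integer $M$ with
$$\kappa+\beta/M<T/2. \tag{3.6}$$
Let $D=[0,T]\times[0,M+1]^k$ and $\Omega=\{1,\dots,M\}^k$. Suppose that $H$ is a saddle form on $D$, and set
$$K(x,y)=H(x,y)-(R(y)-R(x))e,\qquad N(u,v)=K\big((0,u),(T,v)\big).$$

*Step 1: values.* The mapping $K$ is antisymmetric, and $K(x,y)\ge\langle y-x,A_0x\rangle-D_R(y,x)e$. Using this for both orders of the arguments, together with (3.5), we get
$$T\iota f(u)-\tfrac\kappa2(T^2+|u-v|^2)e\le N(u,v)\le T\iota f(v)+\tfrac\kappa2(T^2+|u-v|^2)e .$$
In particular,
$$\|N(u,u)-T\iota f(u)\|_e\le\tfrac\kappa2T^2,\qquad\|N(u,v)\|_e\le\beta\ \text{ if }|u-v|\le1. \tag{3.7}$$
For $u\in\Omega$, put $\epsilon_j(u)=(-1)^{u_j}$. Then $f(u)=\frac12\epsilon(u)$ and $|\epsilon(u)|=\sqrt k=T^2$. Applying $\pi$ to (3.7) gives
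$$\frac1k\sum_{j=1}^k\epsilon_j(u)\,\pi_jN(u,u)\ge\frac T2-\frac{\kappa T^2}{2\sqrt k}=\frac T2-\frac\kappa2. \tag{3.8}$$

*Step 2: second differences.* Let $b_j$ be the $j$th unit vector of $\mathbb R^k$. The second difference of $R$ at $y$ with step $v$ equals $D_R(y+v,y)+D_R(y-v,y)$. By (3.5), it is at most $\kappa$ when $|v|=1$ and $y\pm v\in D$. Since $H$ is $P$-convex in its second variable and $P$-concave in its first, for $u\in\Omega$ we obtain
$$N(u,u+b_j)+N(u,u-b_j)-2N(u,u)\ge-\kappa e, \tag{3.9}$$
$$2N(u,u)-N(u+b_j,u)-N(u-b_j,u)\ge-\kappa e. \tag{3.10}$$

*Step 3: summation.* Fix $j$. Apply the state $\ell_j^{\epsilon_j(u)}$ to (3.9) and the state $\ell_j^{-\epsilon_j(u)}$ to (3.10). Then sum over $u\in\Omega$.

Let $u$ and $u'=u\pm b_j$ both lie in $\Omega$. The term $N(u,u')$ occurs in (3.9) at $u$, where the functional applied to it is $\ell_j^{\epsilon_j(u)}$. It also occurs in (3.10) at $u'$, where the functional applied to it is $-\ell_j^{-\epsilon_j(u')}=-\ell_j^{\epsilon_j(u)}$. These two occurrences cancel.

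Four off-diagonal terms survive on each of the $M^{k-1}$ lattice lines in direction $b_j$, and each has modulus at most $\beta$. The diagonal terms at $u$ contribute $-4\epsilon_j(u)\pi_jN(u,u)$. Therefore
$$\frac1{M^k}\sum_{u\in\Omega}\epsilon_j(u)\,\pi_jN(u,u)\le\frac\kappa2+\frac\beta M .$$
Averaging over $j$ and using (3.8), we find $T/2\le\kappa+\beta/M$. This contradicts (3.6). □

**Theorem 3.4.** *Let $C$ be a closed convex set with nonempty interior in Euclidean $\mathbb R^n$. Let $Y$ have a Euclidean block of size $k$, where $k\le n-1$. If $L,r>0$ satisfy*
$$\frac1r<\frac L3\,\big(k^{1/4}-1\big),$$
*then there is a $P$-monotone $L$-Lipschitz operator $A$ on $\mathbb R^n$ such that $G_z$ has no saddle form on $C$ for any $z$.*

*Proof.* The hypothesis says that $\kappa=\frac12+\frac3{2Lr}$ is less than $\frac12k^{1/4}$. Take $D$ from Lemma 3.3. Regard $\mathbb R^{k+1}$ as a coordinate subspace of $\mathbb R^n$, with orthogonal projection $Q$. Choose $x_0$ and $\lambda>0$ with $x_0+\lambda D\subset C$, and define
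$$\langle h,Ax\rangle=\frac{2L}3\Big[\lambda\big\langle Qh,A_0\big(Q(x-x_0)/\lambda\big)\big\rangle+\tfrac12(h,x)e\Big].$$
This operator is $L$-Lipschitz, and it is $P$-monotone by (3.4).

Suppose that $H$ is a saddle form of $G_z$. Then $\frac3{2L\lambda^2}H(x_0+\lambda x,x_0+\lambda y)$ is a saddle form on $D$ of the bimapping in Lemma 3.3, with $R(x)$ equal to $\frac\kappa2|x|^2$ plus a linear function. This is impossible. □

The next theorem is set in the Banach spaces and on the compact domains used in [5].

**Theorem 3.5.** *Let $E$ be an infinite-dimensional uniformly smooth Banach space, and let $P$ be the Lorentz cone over an infinite-dimensional Hilbert space $Z$. There are a compact convex set $C\subset E$ and a Lipschitz $P$-monotone operator $A:E\to B(E,Y)$ such that $G_z$ has no saddle form on $C$ for any $r>0$ and $z\in E$.*

*Proof.* For $i\ge1$, put $k_i=4^{4i}$ and $\kappa_i=4^{i-1}$, and let $D_i$ be the corresponding box of Lemma 3.3. Choose mutually orthogonal subspaces $Z_i\subset Z$ of dimension $k_i$. Let $A_i$ be the operator (3.3) for the Euclidean block given by $Z_i$.

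Choose $S_i,Q_i$ by Lemma 2.5, with $d=k_i+1$ and $\varepsilon=\varepsilon_i\le1$. The function $R_i(x)=\frac12\|S_ix\|^2$ is convex and differentiable, so
$$D_{R_i}(y,x)\le R_i(y)+R_i(2x-y)-2R_i(x)\le(1+\varepsilon_i)^2\big(|x|^2+|y-x|^2\big)-|x|^2 .$$
As $D_i$ is bounded, we can take $\varepsilon_i$ so small that
$$D_{R_i}(y,x)\le2|y-x|^2\qquad\text{for }x,y\in D_i,\ |y-x|\ge1. \tag{3.11}$$

Choose $0<\lambda_i\le k_i^{-1/2}$ so that $\lambda_iS_iD_i$ lies in the ball of radius $2^{-i}$ about $0$. The set $\{0\}\cup\bigcup_i\lambda_iS_iD_i$ is compact, and hence so is its closed convex hull $C$. Define
$$\langle h,Ax\rangle=\sum_{i\ge1}2^{-i}\Big[\lambda_i\big\langle Q_ih,A_i(Q_ix/\lambda_i)\big\rangle+\tfrac12(Q_ih,Q_ix)e\Big].$$
The series converges because $\|Q_i\|\le c$ and $\lambda_i\sup\|A_i\|\le\frac12$. The operator $A$ is $\frac32c^2$-Lipschitz, and every summand is $P$-monotone by (3.4).

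Suppose that $H$ is a saddle form of $G_z$. We may take $z=0$. The natural projection $\Pi_i:Y\to\mathbb R\times Z_i$ preserves the order and fixes $e$. It also annihilates $\langle h,A_jx\rangle$ for $j\ne i$. Consequently,
$$2^i\lambda_i^{-2}\,\Pi_iH(\lambda_iS_ix,\lambda_iS_iy)$$
is a saddle form on $D_i$ of $\langle y-x,A_ix\rangle+(y-x,\nabla R(x))e$, where
$$R(x)=2^i\Big[\frac14\sum_{j\ge1}2^{-j}|Q_jS_ix|^2+\frac1rR_i(x)\Big].$$
By (3.11) and $\|Q_jS_i\|\le2c$,
$$D_R(y,x)\le2^i\Big(c^2+\frac2r\Big)|y-x|^2\qquad\text{for }x,y\in D_i,\ |y-x|\ge1 .$$
For large $i$, the coefficient on the right is below $\kappa_i/2$. This contradicts Lemma 3.3. □

We close with some consequences. Let $\kappa_n(Y)$ be the infimum of the weights $1/r$ for which $G_z$ has a saddle form for every closed convex subset $C$ of Euclidean $\mathbb R^n$ and every $P$-monotone $1$-Lipschitz operator on $C$.

**Corollary 3.6.** *For the Lorentz or semidefinite cone of size $m\ge n\ge2$,*
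$$\tfrac13\big((n-1)^{1/4}-1\big)\le\kappa_n(Y)\le18\,n^{1/4}.$$
*The upper bound holds for every closed, solid and normal cone.*

*Proof.* Combine Theorem 3.1 with Theorem 3.4 for $k=n-1$. □

**Corollary 3.7.** *Let $E$ and $Z$ be Hilbert spaces, and let $P$ be the Lorentz cone over $Z$. The following are equivalent:*

(i) *for every compact convex $C\subset E$ and every Lipschitz $P$-monotone $A$ on $C$, the bimapping $G_z$ has a saddle form for some $r>0$;*

(ii) *$E$ or $Z$ is finite-dimensional.*

*Proof.* Apply Theorems 3.1, 3.2 and 3.5. □

The same threshold governs scalar problems if the saddle form is required to depend linearly on the field.

**Corollary 3.8.** *Let $n\ge2$ and $\kappa>0$. Consider linear mappings $a\mapsto K_a$ from Lipschitz vector fields on Euclidean $\mathbb R^n$ to real functions on $\mathbb R^n\times\mathbb R^n$ with the following property: for every $1$-Lipschitz $a$, the function $K_a(x,y)+\frac\kappa2(|y|^2-|x|^2)$ is a saddle form of $(y-x,a(x)+\kappa x)$. Such a mapping exists if $\kappa\ge18n^{1/4}$, and none exists if $\kappa<\frac12(n-1)^{1/4}$. Without linearity, $\kappa=1$ suffices.*

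*Proof.* The construction in Theorem 3.1 is linear in the field. The last assertion is Theorem 3.2 with $m=1$.

Suppose that a linear mapping is given. Take $A_0$ from (3.3) for the Lorentz cone of size $n$, with $k=n-1$. Define a $Y$-valued mapping $K$ by $\ell\circ K=K_{\ell\circ A_0}$ for $\ell\in Y^*$. For every state $\ell$, the field $\ell\circ A_0$ is $1$-Lipschitz. Hence $K+\frac\kappa2(|y|^2-|x|^2)e$ is a saddle form of $\langle y-x,A_0x\rangle+\kappa(y-x,x)e$. Lemma 3.3 then gives $\kappa\ge\frac12(n-1)^{1/4}$. □

**Remark 3.9.** We have not determined the sharp dependence on the number of criteria when it is much smaller than $n$. For the Lorentz cone of size $2\le m<n$, our theorems give
$$\tfrac13\big((m-1)^{1/4}-1\big)\le\kappa_n(Y)\le\min\{18n^{1/4},\sqrt m\}.$$

## References

1. A. S. Antipin, Iterative gradient predictor type methods for computing fixed point of extremal mappings, in: Parametric Optimization and Related Topics IV, Peter Lang, Frankfurt, 1997, 11-24.
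2. D. Azagra, E. Le Gruyer and C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, J. Funct. Anal. 274 (2018), 3003-3032.
3. J. C. Duchi, P. L. Bartlett and M. J. Wainwright, Randomized smoothing for stochastic optimization, SIAM J. Optim. 22 (2012), 674-701.
4. A. Dvoretzky, Some results on convex bodies and Banach spaces, in: Proc. Internat. Sympos. Linear Spaces, Jerusalem, 1961, 123-160.
5. M. Farid and K. R. Kazmi, Common solutions to some systems of vector equilibrium problems and common fixed point problems in Banach space, J. Nonlinear Anal. Optim. 7 (2016), 55-74.
6. T. Figiel and N. Tomczak-Jaegermann, Projections onto Hilbertian subspaces of Banach spaces, Israel J. Math. 33 (1979), 155-171.
7. A. Galichon and N. Ghoussoub, Variational representations for $N$-cyclically monotone vector fields, Pacific J. Math. 269 (2014), 323-340.
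8. N. Ghoussoub and A. Moameni, A self-dual polar factorization for vector fields, Comm. Pure Appl. Math. 66 (2013), 905-933.
9. F. John, Extremum problems with inequalities as subsidiary conditions, in: Studies and Essays Presented to R. Courant, Interscience, New York, 1948, 187-204.
10. M. I. Kadec and M. G. Snobar, Some functionals over a compact Minkowski space, Math. Notes 10 (1971), 694-696.
11. E. Krauss, A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions, Nonlinear Anal. 9 (1985), 1381-1399.
12. A. S. Nemirovskii and S. M. Semenov, On polynomial approximation of functions on Hilbert space, Math. USSR Sb. 21 (1973), 255-277.
13. G. Pisier, Holomorphic semi-groups and the geometry of Banach spaces, Ann. of Math. 115 (1982), 375-392.
14. I. G. Tsar'kov, Smoothing of uniformly continuous mappings in $L_p$ spaces, Math. Notes 54 (1993), 957-967.
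15. J. C. Wells, Differentiable functions on Banach spaces with Lipschitz derivatives, J. Differential Geom. 8 (1973), 135-152.
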